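# A Short Proof of the Corrected Effect-Cause Distributional Invariance Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Nguyen et al. (2026). It asserts that, among the plausible parent sets of a variable, only the true one gives a conditional distribution that is unaffected by changes of the prior on the source variables. As published, this uniqueness claim is false, so it cannot be proved at its stated strength. We prove it after two corrections, each prompted by a counterexample: one prior must be generic, and the graph that generates the candidates must be pruned. The proof needs one linear identity and one directed path. It covers discrete and continuous variables, needs only two priors, and drops one of the two original structural assumptions. For the unpruned candidate family used in the original proof, we determine exactly the graphs on which the claim is true.

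## 1 Introduction

A natural way to recognize the causes of a variable $X$ is to perturb the system and look for a set $\boldsymbol Z$ for which $P(X\mid\boldsymbol Z)$ stays fixed (Peters et al., 2016). The GLIDE method of Nguyen et al. (2026) imitates such perturbations on observational data by giving the set $\boldsymbol B$ of source variables new priors $P_1,\dots,P_m$. Its justification is their Theorem 1. For a non-source $X$ with $\mathrm{Pa}[X]\cap\mathrm{Sp}[X]=\mathrm{Sp}[X]\cap\boldsymbol B=\emptyset$, and for $\boldsymbol Z$ in a family $\mathcal Z$ of plausible candidates, it asserts

$$\mathbb V_i\big[P_i(X\mid \boldsymbol Z)\big]=0\quad\Longleftrightarrow\quad \boldsymbol Z=\mathrm{Pa}[X].\tag{1}$$

The printed formula is preceded by "$\exists\boldsymbol Z\in\mathcal Z$". Read literally, it is witnessed by $\boldsymbol Z=\mathrm{Pa}[X]$ whenever that set is a candidate. However, the accompanying text and proof claim (1) for *every* candidate, and this is what parent identification requires. Two candidate families appear in that work. The proof uses all sets of parents and children of $X$, while the algorithm uses the maximal cliques of an auxiliary graph. For both families, (1) can fail under the stated assumptions.

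Our contributions are as follows.

**1.** A short proof of (1) for every maximal clique of a pruned auxiliary graph, under generic priors and assuming only $\mathrm{Pa}[X]\cap\mathrm{Sp}[X]=\emptyset$ (Theorem 1). The implication "$\Leftarrow$", and with it the literal existential statement, needs neither genericity nor any assumption on spouses.

**2.** A necessary and sufficient condition for (1) on the full family of sets of parents and children (Theorem 2). It consists of one $d$-separation check per neighbor of $X$.

**3.** Counterexamples showing that neither correction, nor the remaining structural assumption, can be omitted (Section 5).

## 2 Related Works

The earlier work we draw on falls into three groups.

First, invariance-based discovery infers causes from conditionals that agree across environments (Peters et al., 2016). It is well known that several sets can be invariant. Mogensen et al. (2022) study the minimal ones, Nguyen and Sabuncu (2024) choose among them by prediction error, and Patel (2026) describes all of them under activation assumptions on the environments. The reduction to ancestors and to single-node changes in our Theorem 2 adapts ideas of Tian et al. (1998), which Mogensen et al. (2022, Propositions 3.2 and 3.3) applied to invariance.

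Second, the link between independence of the prior and conditional independence belongs to the classical theory of sufficiency (Torgersen, 1977; Dawid, 1980). Using that link for the present problem is the idea of Nguyen et al. (2026), and our Lemma 1 is a corrected form of their intermediate equivalence. Guan et al. (2026) use a related genericity argument, in which weights avoid hyperplanes, to identify Markov boundaries.

Third, constraint-based methods recognize a collider by asking whether a separating set can contain it (Verma and Pearl, 1990; Spirtes et al., 2000). Our pruning rule is this classical test.

**Existing Limitations.** The only earlier argument for (1) that we know is in Appendix A.1 of Nguyen et al. (2026). It splits $\boldsymbol Z$ into sources and non-sources, expands $P_i(X\mid\boldsymbol Z)$ as a ratio of integrals, and ends with three graphical cases. It infers that two integrands are proportional because the ratio of their integrals agrees for finitely many priors, which is invalid. Two of its three cases also rely on paths that need not exist. Our proof of Theorem 1 uses no splitting and no ratios, and a single path rejects all wrong candidates.

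## 3 Problem Formulation and Background

Let $G$ be a directed acyclic graph (DAG) on finitely many random variables with joint law $P$, and let $\mathbb E$ denote expectation under $P$. We write $\mathrm{Pa}[X]$ and $\mathrm{Ch}[X]$ for the parents and children of $X$, and $\mathrm{Sp}[X]$ for the other parents of its children. The union of these three sets is the Markov blanket $\mathbb M(X)$. The set $\mathrm{An}[\boldsymbol Z]$ consists of $\boldsymbol Z$ and its ancestors. The sources $\boldsymbol B$ are the nodes without parents.

**Definition 1** ($d$-separation; Pearl, 2009). A path is *active* given $\boldsymbol Z$ if its colliders lie in $\mathrm{An}[\boldsymbol Z]$ and its other nodes lie outside $\boldsymbol Z$. Two sets are *$d$-separated* by $\boldsymbol Z$ if no active path joins them.

As in Definition 1 of Nguyen et al. (2026), we assume that the conditional independences of $P$ are exactly the $d$-separations of $G$. We write $\perp$ for both.

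**Definition 2** (Invariance). A *prior* is specified by a weight $w_i(\boldsymbol B)>0$ with $\mathbb E[w_i]=1$. It gives the law
$$P_i=w_i\cdot P=P_i(\boldsymbol B)\,P(\text{non-sources}\mid\boldsymbol B).$$
A set $\boldsymbol Z\not\ni X$ is *invariant* if, for each measurable $A$, the functions $P_i(X\in A\mid\boldsymbol Z)$, $1\le i\le m$, agree almost surely.

This is the meaning of zero variance in (1). Positivity gives all $P_i$ the same null sets, so their conditionals can be compared.

**Local Markov Condition.** Given its parents, a node is independent of its remaining non-descendants.

**Core Idea.** A set of children of $X$ cannot block a directed path from a source to $X$, so it cannot shield $X$ from a change of prior. It therefore suffices to arrange that every wrong candidate consists of children.

## 4 Invariance of $P(\text{Effect}\mid\text{Cause})$

We start from the fact that having a prescribed conditional is a *linear* condition on the prior.

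**Observation 1** (Linearity). *For a bounded function $q(\boldsymbol Z)$, we have $P_i(X\in A\mid\boldsymbol Z)=q(\boldsymbol Z)$ if and only if*

$$\mathbb E\Big[w_i(\boldsymbol B)\,\mathbf 1_{\boldsymbol Z\in C}\,\big(P(X\in A\mid\boldsymbol Z,\boldsymbol B)-q(\boldsymbol Z)\big)\Big]=0\quad\text{for all measurable }C.\tag{2}$$

Indeed, with $\mathbf 1_{X\in A}$ in place of $P(X\in A\mid\boldsymbol Z,\boldsymbol B)$, this is the definition of conditional probability under $P_i$. Conditioning on $(\boldsymbol Z,\boldsymbol B)$ makes the replacement.

Section 4.1 states the main theorem. Sections 4.2 and 4.3 supply its two ingredients.

### 4.1 An Overview

The next two definitions contain the two corrections.

**Definition 3** (Generic Priors). Let $m\ge2$. A statement holds *for generic priors* if for every $P_1$ there are finitely many bounded functions $h(\boldsymbol B)$, none almost surely zero, such that the statement holds whenever $\mathbb E[w_2h]\ne0$ for each of them. Any further priors are arbitrary.

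Nguyen et al. (2026, Theorem 7) define an undirected graph $G'(X)$ on $\mathbb M(X)\setminus\mathrm{Sp}[X]$ by joining nodes that lie in each other's Markov blankets.

**Definition 4** (Pruned Graph). The graph $H(X)$ is obtained from $G'(X)$ by deleting the edge $\{U,V\}$ whenever, for one of the two orderings of its ends, $U\perp V\mid\boldsymbol S$ for some set $\boldsymbol S$ with $X\in\boldsymbol S\subseteq\mathbb M(V)\setminus\{U\}$.

The pruning uses only independence tests and no edge directions.

**Theorem 1** (Effect-Cause Distributional Invariance). *Let $X\notin\boldsymbol B$.*

*(a) The set $\mathrm{Pa}[X]$ is invariant for all priors.*

*(b) Suppose $\mathrm{Pa}[X]\cap\mathrm{Sp}[X]=\emptyset$, and let $\mathcal Z$ be the family of maximal cliques of $H(X)$. Then $\mathrm{Pa}[X]\in\mathcal Z$, and for generic priors (1) holds for every $\boldsymbol Z\in\mathcal Z$.*

The complete proof is in Appendix A.1.

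**A. The Original Candidates.** If, in addition, no parent of $X$ shares a child with a child of $X$, then (b) also holds for the maximal cliques of the original graph $G'(X)$ (Remark 2).

**B. Time Complexity.** If Markov blankets have at most $M$ elements, pruning takes at most $M^22^M$ independence tests per node. For comparison, Nguyen et al. (2026) budget $O(2^M)$ per node for removing spouses.

**C. Identifiability.** Like the original statement, Theorem 1 concerns population distributions and the true source set. It makes no claim about sampling error or about the surrogate sources used by GLIDE.

### 4.2 Changing the Source Prior

Observation 1 gives the following dichotomy.

**Lemma 1.** *If $X\perp\boldsymbol B\setminus\boldsymbol Z\mid\boldsymbol Z$, then $\boldsymbol Z$ is invariant for all priors. Otherwise, for generic priors, it is not invariant.*

**Remark 1.** Genericity excludes very few priors. If $\mathbb E[wh]=0$, then $w(1+th)$ is a prior for all small $t\neq0$, and it gives $h$ the mean $t\,\mathbb E[wh^2]\ne0$. Each condition in Definition 3 therefore defines a set of priors that is open and dense in total variation, and so do finitely many conditions together. When the sources take finitely many values, the excluded priors lie in finitely many proper hyperplane sections of the simplex. A Dirichlet draw of $P_2$ then avoids them with probability one.

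### 4.3 Finding Plausible Parent Sets

Pruning disconnects the parents from the children.

**Lemma 2.** *Under the assumptions of Theorem 1(b), $\mathrm{Pa}[X]$ is a maximal clique of $H(X)$, and every other maximal clique is contained in $\mathrm{Ch}[X]$.*

One may instead keep every set of parents and children as a candidate, as the original proof does. The spouse assumptions must then be replaced by condition (iii) below, where $\triangle$ denotes symmetric difference. This result is not needed for Theorem 1.

**Theorem 2** (Unpruned Candidates). *Let $X\notin\boldsymbol B$, and let $\mathcal Z$ consist of all subsets of $\mathrm{Pa}[X]\cup\mathrm{Ch}[X]$. The following are equivalent.*

*(i) For generic priors, (1) holds for every $\boldsymbol Z\in\mathcal Z$.*

*(ii) For some choice of priors, (1) holds for every $\boldsymbol Z\in\mathcal Z$.*

*(iii) For each parent or child $V$ of $X$, some path from a source to $X$ is active given $\mathrm{Pa}[X]\triangle\{V\}$.*

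The proof is in Appendix A.2. Condition (iii) holds, for instance, if each such $V$ is reached from a source by a directed path, possibly of length zero, whose nodes before $V$ avoid $\mathrm{Pa}[X]\cup\{X\}$. Appending the edge between $V$ and $X$ gives the required active path.

## 5 Counterexamples

Every DAG admits a discrete law whose independences are exactly its $d$-separations (Meek, 1995). Where no law is specified below, take any such law. In the first two examples $\mathrm{Sp}[X]=\emptyset$, so both original structural assumptions hold.

### 5.1 The Candidates Need Correcting

Take the DAG with edges

$$B\to U\to X\to Y\to W,\qquad B\to X,\qquad B\to W.$$

The graph $G'(X)$ is the path $U-B-Y$, where $B$ and $Y$ are joined because they share the child $W$. Its maximal cliques are $\mathrm{Pa}[X]=\{B,U\}$ and $\{B,Y\}$. Since $B$ is the only source, Lemma 1 makes every candidate containing $B$ invariant for all priors. Thus $\{B,Y\}$ violates (1) in both original candidate families.

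The invariant sets $\{B,U,Y\}$ and $\{B\}$ contradict cases (b) and (c) of the original proof, respectively. Pruning resolves the example: $B\perp Y\mid X$, so the candidates become $\{B,U\}$ and $\{Y\}$.

### 5.2 Distinct Priors Are Not Enough

Take $B\to X\to Y$ with $B$ uniform on $\{0,1,2\}$ and $X,Y$ binary. Let $P(X=1\mid B=b)=(b+1)/4$, and obtain $Y$ by flipping $X$ independently with probability $1/4$. The only nontrivial conditional independence is $B\perp Y\mid X$.

Each prior $(t,1-2t,t)$ with $0<t<1/2$ makes $X$ uniform, so all of them give $(X,Y)$ the same law. The set $\{Y\}$ is a candidate in every family considered here, and it is invariant however many of these priors are used.

### 5.3 The Remaining Assumption Cannot Be Dropped

Consider the complete DAGs with orders $(B,X,Y)$ and $(B,Y,X)$. They have the same source and the same $d$-separations, so they can share $P$ and every $P_i$. Yet $\mathrm{Pa}[X]$ is $\{B\}$ in the first, where $B$ is also a spouse of $X$, and $\{B,Y\}$ in the second. No rule based on these distributions recovers the parents in both graphs.

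## 6 Conclusion

The published uniqueness claim fails, but it holds for generic priors once a standard collider test is applied to the candidate graph. The proof is then short: invariance is a linear condition on the prior, and children cannot block a directed path from a source. Whether pruning improves GLIDE on finite samples is not addressed here.

## A PROOFS

### A.1 Proof of Theorem 1

We prove the two auxiliary results first.

**Proof of Lemma 1.** If the independence holds, then $q=P(X\in A\mid\boldsymbol Z)$ makes the integrand in (2) vanish, whatever $w_i$ is. Hence $\boldsymbol Z$ is invariant.

Otherwise, for some $A$, the probability $P(X\in A\mid\boldsymbol Z,\boldsymbol B)$ is not almost surely a function of $\boldsymbol Z$. In particular,
$$\Delta=P(X\in A\mid\boldsymbol Z,\boldsymbol B)-P_1(X\in A\mid\boldsymbol Z)$$
is a nonzero bounded function of $(\boldsymbol Z,\boldsymbol B)$. Since rectangles determine a finite signed measure, $\Delta$ has nonzero integral over some event $\{\boldsymbol Z\in C,\ \boldsymbol B\in D\}$. So $h=\mathbb E[\mathbf 1_{\boldsymbol Z\in C}\,\Delta\mid\boldsymbol B]$ is bounded and nonzero, and it does not depend on $P_2$. If $\boldsymbol Z$ is invariant, then (2) with $i=2$ and $q=P_1(X\in A\mid\boldsymbol Z)$ gives $\mathbb E[w_2h]=0$. ∎

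**Proof of Lemma 2.** Every node of $H(X)$ is a parent or a child of $X$. All parents are present, since none is a spouse.

Two parents $U,V$ share the child $X$, so they are joined in $G'(X)$. Their edge survives pruning because $U\to X\leftarrow V$ is active given any $\boldsymbol S$ that contains $X$ and omits $U,V$.

Now let $U$ be a parent and $Y$ a child. By acyclicity $U$ is not a descendant of $Y$, and $U\notin\mathrm{Pa}[Y]$ because $U$ is not a spouse of $X$. The local Markov condition gives $U\perp Y\mid\mathrm{Pa}[Y]$, where $X\in\mathrm{Pa}[Y]\subseteq\mathbb M(Y)\setminus\{U\}$. So $U$ and $Y$ are not joined in $H(X)$.

The parents therefore form a nonempty clique with no edge to any other node, which gives both claims. ∎

**Proof of the theorem.** (a) No source is a descendant of $X$. The local Markov condition gives $X\perp\boldsymbol B\setminus\mathrm{Pa}[X]\mid\mathrm{Pa}[X]$, and Lemma 1 applies.

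(b) By Lemma 2, $\mathrm{Pa}[X]\in\mathcal Z$ and every other candidate $\boldsymbol Z$ consists of children of $X$. Walk backwards along arrows from $X$ until a source is reached. The resulting directed path has no collider and, by acyclicity, contains no child of $X$. It is therefore active given $\boldsymbol Z$. By Lemma 1, $\boldsymbol Z$ is not invariant for generic priors. There are finitely many candidates, so this holds for all of them at once. ∎

**Remark 2.** Suppose also that no parent $U$ of $X$ shares a child with a child $Y$ of $X$. Then $U$ is not a parent, child, or spouse of $Y$, so the two are already nonadjacent in $G'(X)$. Lemma 2 and Theorem 1(b) then hold with $G'(X)$ in place of $H(X)$.

### A.2 Proof of Theorem 2

Remark 1 gives (i)$\Rightarrow$(ii). If (iii) fails at $V$, Lemma 1 makes $\mathrm{Pa}[X]\triangle\{V\}$ invariant for all priors. This proves (ii)$\Rightarrow$(iii).

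Assume (iii), and fix a candidate $\boldsymbol Z\neq\mathrm{Pa}[X]$. By Lemma 1 and Theorem 1(a), statement (i) follows once we find a path from a source to $X$ that is active given $\boldsymbol Z$.

Let $V$ be the first element of $\boldsymbol Z\triangle\mathrm{Pa}[X]$ in a topological order. Put $\boldsymbol W=\mathrm{Pa}[X]\triangle\{V\}$ and $\boldsymbol K=\mathrm{An}[\{X,V\}]$. Then

$$\boldsymbol Z\cap\boldsymbol K\subseteq\boldsymbol W\subseteq\boldsymbol K.\tag{3}$$

The second inclusion is immediate. For the first, if $V$ is a parent, then $V\notin\boldsymbol Z$ and $\boldsymbol K$ contains no child of $X$. If $V$ is a child, the other children in $\boldsymbol Z$ come after $V$ and so lie outside $\boldsymbol K$. In this latter case we also have $\boldsymbol W\subseteq\boldsymbol Z$, because all parents precede $V$.

By (iii), some path $\pi$ from a source $S$ to $X$ is active given $\boldsymbol W$. Following the arrows of $\pi$ from any of its nodes leads to a collider or to $X$, since no arrow enters $S$. Hence $\pi$ lies in $\boldsymbol K$, and by (3) its non-colliders, including its ends, avoid $\boldsymbol Z$. If all its colliders lie in $\mathrm{An}[\boldsymbol Z]$, we are done.

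Otherwise $\boldsymbol W\not\subseteq\boldsymbol Z$, so $V$ is a parent and $\boldsymbol K=\mathrm{An}[\{X\}]$. Let $T$ be the collider nearest to $S$ that lies outside $\mathrm{An}[\boldsymbol Z]$, and let $\rho$ be a directed path from $T$ to $X$. No node of $\rho$ lies in $\mathrm{An}[\boldsymbol Z]$.

Following arrows again shows that each node of $\pi$ before $T$ lies in $\mathrm{An}[\boldsymbol Z]$ or is a proper ancestor of $T$. None of these nodes is therefore on $\rho$. Taking $\pi$ up to $T$ and then $\rho$ gives a path from $S$ to $X$ that is active given $\boldsymbol Z$. ∎
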